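# Distribution-Free False Discovery Rate Control for Unknown Groups of Dependent Variables, with Minimax Optimal Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlling the false discovery rate (FDR) is difficult when the number of variables $p$ far exceeds the number of samples $n$ and the variables form unknown, strongly dependent groups. The dependency-aware T-Rex selector (T-Rex+DA) of Machkour, Muma, and Palomar was designed for this setting. We show that its FDR can tend to one in a Gaussian model with a single group of three variables. We then add a certification step on held-out samples and prove finite-sample FDR control for any number of random experiments and any data-driven calibration. The guarantee covers every linear model with independent noise whose predictors form independent groups of size at most $Q$. The groups and all distributions are unknown, and no moment, sparsity, or eigenvalue condition is needed. For sparse sub-Gaussian models with $s$ active variables, we also determine the smallest effect size at which such a guarantee permits full power. Its order is
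$$\sqrt{\frac{2\log(p/s)}{n}}+\min\Big\{\frac{Q\log p}{n},\sqrt{\frac{Q\log p}{ns}}\Big\}.$$
When the first term dominates, it is attained with its exact constant.

**Index Terms:** T-Rex selector, false discovery rate (FDR) control, dependent variables, distribution-free inference, minimax power.

## I. Introduction

In genomics and signal processing, a few relevant variables must often be found among very many candidates. The candidates typically come in strongly dependent groups that are not known in advance. A null variable can then imitate the active members of its group, which makes the false discovery rate (FDR) [3] hard to control.

Existing guarantees for $p>n$ need substantial prior knowledge. Model-X knockoffs [4] require the law of the predictors, and estimating it adds an error term to the FDR bound [5]. Conditional knockoffs [6] allow unknown parameters, but their high-dimensional constructions use Gaussian or discrete models on a known graph. Screening on one part of the sample and testing on the other [7], [8] is valid for the full-model coefficients when no active variable is screened out. The debiased Lasso gives asymptotic FDR control under sparsity [9].

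For a single coefficient, Bradic, Fan, and Zhu [10], building on Cai and Guo [11], obtain the minimax detection rate $n^{-1/2}+Q\log p/n$ when the corresponding row of the precision matrix has $Q$ nonzero entries. Their test assumes Gaussian data and known bounds on the eigenvalues, the coefficients, and the noise.

The T-Rex+DA selector [1] extends the T-Rex selector [2] by learning the groups from a dendrogram. Its main theorem [1, Thm. 2] asserts FDR control for fixed tuning parameters as the number of random experiments tends to infinity. The last step of that proof is imported from [2], where the number of selected null variables is *assumed* to be dominated by a negative hypergeometric variable. Later work has not closed this gap. Virtual dummies [12] reproduce the law of the T-Rex selector at lower cost. The dependence-adapted dummies of Koka and Muma [13] are validated by simulation, and a finite-sample guarantee is left open there.

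This paper makes the following contributions:

1. We show that [1, Thm. 2] does not hold as stated (Theorem 1).
2. We add a certification step and prove finite-sample, distribution-free FDR control for unknown groups (Theorem 2). The step applies to T-Rex+DA with any calibration, and to any other selector.
3. We show that certification retains almost all sufficiently strong candidates (Theorem 3).
4. We prove matching upper and lower bounds on the effect size needed for full power (Theorem 4). Unknown groups cost nothing to first order if $Q\ll\max\{s,\sqrt{n/\log p}\}$. They increase the order of the threshold if $Q\gg\max\{s,\sqrt{n/\log p}\}$.

For $s\gg n/(Q\log p)$, the price of unknown groups is of smaller order than the term $Q\log p/n$ in [10].

Several ingredients are borrowed: sample splitting [7], one-step debiasing [14], conditioning on a statistic to remove the unknown predictor law [6], and the step-up argument for e-values [15]. The lower bound extends the hidden-correlation priors of [10], [11] to many coefficients at once. The constant $\sqrt{2\log(p/s)}$ is known from the sequence model [16].

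Organization: Section II gives the model and recalls T-Rex+DA. Section III presents the counterexample, the certified selector, and the FDR control theorem. Section IV treats power and optimality, and Section V concludes. Technical lemmas are proved in Appendix A.

## II. The T-Rex+DA Framework

### A. FDR and TPR

We observe $n$ independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where
$$y=x^\top\beta+\epsilon .$$
Let $\mathcal A=\{j:\beta_j\ne0\}$ and $s=|\mathcal A|$. For a selected set $\widehat{\mathcal A}$, the false discovery proportion, the FDR, and the true positive rate are
$$\mathrm{FDP}=\frac{|\widehat{\mathcal A}\setminus\mathcal A|}{|\widehat{\mathcal A}|\vee1},\qquad \mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{TPR}=\frac{\mathbb E|\widehat{\mathcal A}\cap\mathcal A|}{s\vee1}.$$
The target level $\alpha\in(0,1)$ is fixed, and $\ell:=\log p$.

**Definition 1** (Group model). A model belongs to $\mathcal P_Q$ if there is a partition $\mathcal G$ of $\{1,\dots,p\}$ into groups of size at most $Q$ such that $\epsilon$ and the subvectors $x_G$, $G\in\mathcal G$, are mutually independent.

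The selector knows only the bound $Q$. The variables may be discrete, skewed, heavy-tailed, or collinear within groups, and $\beta$ may be dense. The block Toeplitz models of [1, Sec. V] belong to $\mathcal P_Q$.

### B. The T-Rex+DA Selector

Each of $K$ random experiments appends $L$ independent dummies to the predictors and runs LARS [17] until $T$ dummies have entered. Let $\Phi(j)$ be the fraction of experiments in which variable $j$ has entered. A dendrogram cut assigns to $j$ a set $\mathrm{Gr}(j)$ of other variables. If $\mathrm{Gr}(j)\neq\varnothing$, put
$$\Phi^{\rm DA}(j)=\frac{\Phi(j)}{2-\min_{j'\in \mathrm{Gr}(j)}|\Phi(j)-\Phi(j')|},$$
and otherwise put $\Phi^{\rm DA}(j)=\Phi(j)/2$. The selected set is $\widehat{\mathcal A}(v)=\{j:\Phi^{\rm DA}(j)>v\}$, where
$$v=\inf\{v'\in[0.5,1):\widehat{\mathrm{FDP}}(v')\le\alpha\}.\tag{1}$$
We need the estimator $\widehat{\mathrm{FDP}}$ of [1, Def. 5] only for $T=1$, $v'=0.5$, and a nonempty selection. There it equals
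$$\widehat{\mathrm{FDP}}(0.5)=\frac{1}{|\widehat{\mathcal A}(0.5)|}\Big[\sum_{j\in\widehat{\mathcal A}(0.5)}\big(1-\Phi^{\rm DA}(j)\big)+\frac{p-\sum_{j=1}^p\Phi^{\rm DA}(j)}{L}\Big].\tag{2}$$
The assertion of [1, Thm. 2] is that (1) gives $\mathrm{FDR}\le\alpha$ as $K\to\infty$, for every $T$, $L$, and cut.

## III. Methodology and Main Theoretical Results

### A. Preliminaries

The penalty in $\Phi^{\rm DA}$ acts when two members of a group enter about equally often. It does not act when a null variable enters *instead of* the active ones. This can happen when the irrepresentable condition [18] fails.

**Theorem 1** (Loss of FDR control). *Let $p=2n$ and $\epsilon\sim\mathcal N(0,1)$. Let $x$ be centered Gaussian with unit variances, $\operatorname{corr}(x_1,x_3)=\operatorname{corr}(x_2,x_3)=0.6$, and all other correlations zero. Let $\beta_1=\beta_2=2\sqrt{\ell/n}$ and $\beta_j=0$ otherwise. Run T-Rex+DA with standard normal dummies, $T=1$, $L=p^2$, any cut with $\mathrm{Gr}(3)\ne\varnothing$, and $v$ as in (1). Then $\mathrm{FDR}\to1$ as $n\to\infty$, uniformly in $K\in\mathbb N\cup\{\infty\}$.*

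*Proof.* See Appendix A. ∎

This model lies in $\mathcal P_3$, and its covariance eigenvalues lie in $[0.15,1.85]$. A guarantee for all tuning parameters therefore requires a change to the selector.

### B. Proposed: The Certified Selector

A vector is *$k$-sparse* if it has at most $k$ nonzero entries. A matrix is *$Q$-block* if it is block diagonal for some partition into sets of size at most $Q$. Write $\|c\|_A^2=c^\top Ac$, and let $e_j$ be the $j$th unit vector. For $A\succeq0$ and $B\succ0$, define
$$d_Q(A,B)=\max_{c\ne0,\ Q\text{-sparse}}\Big|\log\frac{\|c\|_A^2}{\|c\|_B^2}\Big|,\qquad \zeta_B(g)=\max_{c\neq0,\ 2Q\text{-sparse}}\frac{|c^\top g|}{\|c\|_B}.$$
On positive definite matrices, $d_Q$ is symmetric and satisfies the triangle inequality. Let $\Lambda(B)$ be the largest eigenvalue of $B^{-1}$ after rescaling it to unit diagonal.

We hold out $2N$ samples and call the others the training samples.

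**Definition 2** (Proposal). A proposal is any, possibly randomized, function of the training samples that returns a candidate set $\mathcal C\subseteq\{1,\dots,p\}$, a vector $b\in\mathbb R^p$, and a $Q$-block matrix $\widehat\Sigma\succ0$.

For example, $\mathcal C$ may be the output of T-Rex+DA, with $b$ the least squares fit on $\mathcal C$ and $\widehat\Sigma$ taken from the dendrogram (Section III-D). The blocks of $\widehat\Sigma$ need not agree with $\mathcal G$.

Pair the held-out samples, take the difference within each pair, and divide by $\sqrt2$. This gives $Z\in\mathbb R^{N\times p}$ and $y'=Z\beta+\epsilon'$. With $r=y'-Zb$, set
$$S=\frac{Z^\top Z}{N},\quad t=\frac{Z^\top r}{N},\quad \hat\sigma^2=\frac{\|r\|_2^2}{N},\quad \tilde\beta=b+\widehat\Sigma^{-1}t,\quad \omega_j^2=(\widehat\Sigma^{-1})_{jj}.\tag{3}$$
*Certificates* are any statistics $\hat\delta\ge d_Q(S,\widehat\Sigma)$ and $\hat\zeta\ge\zeta_{\widehat\Sigma}(t)$. They are *exact* if equality holds. Put
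$$\eta=\sqrt{\frac{18}{\alpha N}},\qquad \bar\sigma=\frac{\hat\sigma}{\sqrt{1-\eta}},\qquad \mu=\Big(\frac{e^{\hat\delta}}{1-\eta}\Big)^3 .$$

**Definition 3** (Certified selector). For integers $k\ge1$, let $\Delta(k)=\Delta_1(k)+\Delta_2(k)$, where
$$\Delta_1(k)=\bar\sigma\sqrt{\frac{6\mu|\mathcal C|}{\alpha Nk}},\qquad \Delta_2(k)=(\mu-1)\min\Big\{\hat\zeta+\eta\sqrt\mu\,\bar\sigma,\ \bar\sigma\sqrt{\frac{3\Lambda(\widehat\Sigma)}{\alpha k}}\Big\}.$$
Let $\mathcal R(k)=\{j\in\mathcal C:|\tilde\beta_j|/\omega_j>\Delta(k)\}$. The selected set is
$$\widehat{\mathcal A}=\mathcal R(\hat k),\qquad \hat k=\max\{k\ge1:|\mathcal R(k)|\ge k\}.$$
Nothing is selected if there is no such $k$, if $\eta\ge1$, or if $\hat\delta=\infty$.

The term $\Delta_1$ covers the noise. The term $\Delta_2$ covers the bias caused by wrong groups, and it shrinks as more variables are selected.

### C. Distribution-Free FDR Control

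The predictors need not have a covariance matrix. In its place, the proof uses the unobserved matrix $\Gamma$ obtained from $S$ by setting all entries between different true groups to zero. Three lemmas in Appendix A describe its role:

- Conditionally on $\Gamma$, bilinear forms in $S$ obey the variance bound of Gaussian data (Lemma 1).
- Two $Q$-block matrices that are close on sparse vectors are close on all vectors, even if their blocks differ (Lemma 2).
- This closeness bounds the bias of $\tilde\beta$, both coordinatewise and in total (Lemma 3).

**Theorem 2** (Distribution-free FDR control). *For all $n$, $p$, $N$, every model in $\mathcal P_Q$, every proposal, and all certificates, the certified selector satisfies*
$$\mathrm{FDR}\le\alpha .$$
*The bound remains true if a selected active variable with $\operatorname{sign}\tilde\beta_j\ne\operatorname{sign}\beta_j$ also counts as a false discovery.*

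*Proof.* We may assume $\eta<1$ and, by conditioning on the proposal, $\mathcal C\ne\varnothing$.

*Step 1: Conditioning.* Let $\bar Z=[Z\ \ \epsilon']$, and regard the last column as a group of its own. Let $\bar S=\bar Z^\top\bar Z/N$, and obtain $\bar\Gamma$ by setting its entries between different groups to zero. The upper left $p\times p$ block of $\bar\Gamma$ is $\Gamma$. Let $\mathcal F$ be generated by the proposal and $\bar\Gamma$. Define the $\mathcal F$-measurable quantities
$$\theta=\beta-b,\qquad \bar\theta=(\theta,1),\qquad g=\Gamma\theta,\qquad W=\|\bar\theta\|_{\bar\Gamma}\ge\|\theta\|_\Gamma .$$
Since $r=\bar Z\bar\theta$, we have for every $a\in\mathbb R^p$
$$\hat\sigma^2-W^2=\bar\theta^\top(\bar S-\bar\Gamma)\bar\theta,\qquad a^\top(t-g)=(a,0)^\top(\bar S-\bar\Gamma)\bar\theta.\tag{4}$$

*Step 2: Three directions suffice.* Choose $\mathcal F$-measurable maximizers $c_1$ of $d_Q(\Gamma,\widehat\Sigma)$ and $c_2$ of $\zeta_{\widehat\Sigma}(g)$, with $\|c_i\|_{\widehat\Sigma}=1$. They are fixed given $\mathcal F$, so no union bound over sparse vectors is needed. Let $\mathcal E$ be the event that
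$$\big|\|c_1\|_S^2-\|c_1\|_\Gamma^2\big|\le\eta\|c_1\|_\Gamma^2,\qquad|\hat\sigma^2-W^2|\le\eta W^2,\qquad|c_2^\top(t-g)|\le\eta\|c_2\|_\Gamma W .$$
By Lemma 1, (4), and Markov's inequality, $\mathbb P(\mathcal E^c)\le 6/(N\eta^2)=\alpha/3$.

Suppose that $\mathcal E$ holds and $\hat\delta<\infty$. The first inequality gives $d_Q(\Gamma,\widehat\Sigma)\le\hat\delta-\log(1-\eta)$. Lemma 2 and the other two inequalities then give
$$\mu^{-1}\widehat\Sigma\preceq\Gamma\preceq\mu\widehat\Sigma,\qquad W\le\bar\sigma,\qquad \zeta_{\widehat\Sigma}(g)\le\hat\zeta+\eta\sqrt\mu\,\bar\sigma.\tag{5}$$

*Step 3: Bias.* Decompose
$$\tilde\beta-\beta=h+\xi,\qquad h=(\widehat\Sigma^{-1}\Gamma-I)\theta,\qquad \xi=\widehat\Sigma^{-1}(t-g).$$
Under (5), Lemma 3 yields
$$\max_j\frac{|h_j|}{\omega_j}\le(\mu-1)(\hat\zeta+\eta\sqrt\mu\,\bar\sigma),\qquad\sum_j\frac{h_j^2}{\omega_j^2}\le\Lambda(\widehat\Sigma)(\mu-1)^2\bar\sigma^2 .$$
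Whichever term attains the minimum in $\Delta_2(k)$, it follows that
$$\#\{j:|h_j|/\omega_j>\Delta_2(k)\}\le\alpha k/3\quad\text{for all }k.\tag{6}$$

*Step 4: Noise.* With the convention $0/0=0$, define
$$E_j=\frac{N\xi_j^2}{2\|\widehat\Sigma^{-1}e_j\|_\Gamma^2W^2},\qquad \bar E=\frac1{|\mathcal C|}\sum_{j\in\mathcal C}E_j .$$
Lemma 1 and (4) give $\mathbb E[E_j\mid\mathcal F]\le1$, so $\mathbb E\bar E\le1$. Under (5), we have $\|\widehat\Sigma^{-1}e_j\|_\Gamma^2\le\mu\omega_j^2$ and hence $\xi_j^2/\omega_j^2\le2\mu\bar\sigma^2E_j/N$. Thus $|\xi_j|/\omega_j>\Delta_1(k)$ forces $E_j>3|\mathcal C|/(\alpha k)$, and
$$\#\{j\in\mathcal C:|\xi_j|/\omega_j>\Delta_1(k)\}\le\alpha k\bar E/3\quad\text{for all }k.\tag{7}$$

*Step 5: Conclusion.* A selected variable that is null or has the wrong sign satisfies
$$|h_j|+|\xi_j|\ge|\tilde\beta_j-\beta_j|\ge|\tilde\beta_j|>\omega_j\Delta(\hat k).$$
It is therefore counted in (6) or (7) with $k=\hat k$. Since $|\widehat{\mathcal A}|\ge\hat k$,
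$$\mathrm{FDP}\le\mathbb 1_{\mathcal E^c}+\frac\alpha3+\frac\alpha3\bar E .$$
This also holds when nothing is selected. Taking expectations proves the theorem. ∎

**Remark 1.** If $\mathcal C$ comes from T-Rex+DA, Theorem 2 holds for every finite $K$. The parameters $v$, $T$, $L$, and the cut may be optimized on the training samples in any way.

### D. Certificates via Hierarchical Clustering

Exact certificates can be computed by enumerating supports, which takes $np^{O(Q)}$ operations. There is a cheaper choice. Let $\hat\lambda=\lambda_{\min}(\widehat\Sigma)$, and let $\|\cdot\|_{\max}$ denote the largest absolute entry. Since $|c^\top Dc|\le Q\|D\|_{\max}\|c\|_2^2$ for $Q$-sparse $c$, the statistics
$$\hat\delta=-\log\Big(1-\frac{Q\|S-\widehat\Sigma\|_{\max}}{\hat\lambda}\Big)_+,\qquad \hat\zeta=\max_{|J|\le2Q}\frac{\|t_J\|_2}{\sqrt{\hat\lambda}}\tag{8}$$
are certificates, with $-\log0=\infty$.

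The matrix $\widehat\Sigma$ can be read off a dendrogram, following the clustering ideas of [1], [19]. Let $S_1$ be a second-moment matrix of training predictors. The single-linkage clusters at level $\rho_{\rm thr}$ are the connected components of the graph joining variables whose absolute correlation in $S_1$ exceeds $\rho_{\rm thr}$. Take the smallest level at which all clusters have size at most $Q$, and set the entries of $S_1$ between clusters to zero. We call the result the *dendrogram estimate*, and replace it by $I$ if it is singular.

## IV. Optimal Certified Selection Algorithm

Power requires assumptions that validity does not. In this section $n,p\to\infty$, and $s\ge1$ and $Q\ge2$ may depend on $n$, subject to
$$(s+Q)\ell=o(n),\qquad sQ\le p^\gamma\ \text{ for a fixed }\gamma\in(0,1/2).\tag{9}$$

Fix $\kappa\ge2$. Let $\mathcal M(\tau)$ consist of the models in $\mathcal P_Q$ with the following properties:

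1. $x$ and $\epsilon$ are centered, with covariance $\Sigma\succ0$ and variance $\sigma^2>0$, and $\Lambda(\Sigma)\le\kappa$.
2. Every linear form $U$ of $(x,\epsilon)$ with unit variance satisfies $\mathbb E e^{U^2/\kappa^2}\le2$.
3. Exactly $s$ variables are active, and each has *effect size* $|\beta_j|/\big(\sigma\sqrt{(\Sigma^{-1})_{jj}}\big)\ge\tau$.

Gaussian models satisfy property 2. One always has $\Lambda(\Sigma)\le Q$. Toeplitz blocks $(\rho^{|j-j'|})$ and positively equicorrelated blocks have diagonally dominant inverses, so they satisfy $\Lambda(\Sigma)\le2$. Their correlations may thus tend to one arbitrarily fast.

Define
$$\tau_0=\sqrt{\frac{2\log(p/s)}n},\qquad \delta=\sqrt{\frac{Q\ell}n},\qquad \tau_1=\delta\min\{\delta,s^{-1/2}\}.$$
By (9), $\ell/n\le\tau_0^2\le2\ell/n$. All limits below are uniform over $\mathcal M(0)$, and "w.h.p." means with probability tending to one.

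We call a proposal *accurate* if, for a fixed $C_0$,
$$d_Q(\Sigma,\widehat\Sigma)\le C_0\delta,\qquad\|\beta-b\|_\Sigma\le C_0\sigma\sqrt{s\ell/n},\qquad|\mathcal C|\le C_0s.\tag{10}$$

**Theorem 3** (Retention of candidates). *Assume (9), $N\ge n/C_0$, exact certificates, and a proposal that is accurate w.h.p. For every $\nu\in(0,1)$ there is a constant $C$ with the following property. If $\mathcal S$ is the set of candidates with effect size at least $\nu\tau_0+C\tau_1$, then*
$$|\mathcal S\setminus\widehat{\mathcal A}|\cdot\mathbb 1\{|\mathcal S|\ge\nu s\}=o_P(s).$$

*Proof.* Condition on an accurate proposal, and let $\theta=\beta-b$. Apply Lemma 4 with sparsity $2Q+1$ to the rows of $[Z\ \ r]$, whose cross-covariance is $\Sigma\theta$. Together with Lemma 2 and $\eta=O(n^{-1/2})$, it gives w.h.p.
$$\mu-1=O(\delta),\qquad\bar\sigma=(1+o(1))\sigma,\qquad\hat\zeta=O\big(\sigma\delta+\sigma\sqrt{s\ell/n}\big).$$
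By Lemma 5, $\Lambda(\widehat\Sigma)=O(1)$. For $k=\lceil\nu s/2\rceil$, we obtain $\Delta_1(k)=O(\sigma/\sqrt n)=o(\sigma\tau_0)$ and
$$\Delta_2(k)=O\big(\sigma\delta\min\{\delta+\sqrt{s\ell/n},\ s^{-1/2}\}\big).$$

If $\delta\ge s^{-1/2}$, this is $O(\sigma\tau_1)$. Otherwise $\tau_1=\delta^2$, and the minimum is at most $\delta+(\ell/n)^{1/4}\le\delta+\sqrt{\tau_0}$. In both cases $\Delta_2(k)=O(\sigma\tau_1+\sigma\sqrt{\tau_0\tau_1})$. Hence, for a sufficiently large $C$, w.h.p.
$$\Delta(k)\le\tfrac12\sigma(\nu\tau_0+C\tau_1).$$

By Lemma 5, every $j\in\mathcal S$ has $|\beta_j|/\omega_j\ge(1-o(1))\sigma(\nu\tau_0+C\tau_1)$, and all but $o_P(s)$ of them have $|\tilde\beta_j-\beta_j|/\omega_j\le\nu\sigma\tau_0/4$. So $|\mathcal S\setminus\mathcal R(k)|=o_P(s)$. Outside an event of vanishing probability, $|\mathcal S|\ge\nu s$ therefore implies $|\mathcal R(k)|\ge k$. Then $\hat k\ge k$, and $\widehat{\mathcal A}\supseteq\mathcal R(k)$ because $\Delta$ is nonincreasing. ∎

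Theorem 3 allows an arbitrarily small fixed fraction of held-out samples. The next algorithm therefore spends most samples on finding candidates.

---

**Algorithm 1** (Certified selection with an optimal proposal).

1. **Input:** the data, $\alpha$, $Q$, $s$, and $\nu\in(0,1)$.
2. **Split** the samples into parts of sizes $N=\lfloor\nu n/20\rfloor$, $n-3N$, and $2N$.
3. **On the first part** $(X_1,y_1)$, let $b$ be a best $s$-sparse least squares fit and $S_1=X_1^\top X_1/N$. Consider the positive definite $Q$-block matrices obtained from $S_1$ by setting the entries between the sets of a partition to zero. Let $\widehat\Sigma$ minimize $d_Q(S_1,\cdot)$ among them, or let $\widehat\Sigma=I$ if there is none.
4. **On the second part** $(X_2,y_2)$, compute $\beta^\circ=b+\widehat\Sigma^{-1}X_2^\top(y_2-X_2b)/(n-3N)$. Let $\mathcal C$ index the $s$ largest values of $|\beta_j^\circ|/\omega_j$.
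5. **Output** the set of Definition 3, computed on the third part with exact certificates.

---

The input $s$ affects only the proposal. By Theorem 2, the FDR is controlled on all of $\mathcal P_Q$ even if $s$ is wrong.

**Theorem 4** (Optimal effect size). *Assume (9) and fix $\nu\in(0,1)$.*

*(a) There is a constant $C$ such that Algorithm 1 satisfies $\inf_{\mathcal M(\tau)}\mathrm{TPR}\to1$ whenever*
$$\tau\ge(1+\nu)\tau_0+C\tau_1 .$$

*(b) Let $c=(1-2\gamma)/16$. Consider any selector with $\mathrm{FDR}\le\alpha$ on the Gaussian models in $\mathcal P_Q$ whose covariance eigenvalues lie in $[1/2,3/2]$. It satisfies $\limsup\inf_{\mathcal M(\tau)}\mathrm{TPR}\le2\alpha$ whenever*
$$0<\tau\le\max\{(1-\nu)\tau_0,\ c\tau_1\}.$$
*For $\tau\le(1-\nu)\tau_0$, this holds even if validity is required only for the known law $x\sim\mathcal N(0,I)$, $\epsilon\sim\mathcal N(0,1)$.*

*Proof.* (a) We first verify (10). Let $\theta=\beta-b$, and let $\epsilon_1$ be the noise vector of the first part. Optimality of $b$ gives $\|\theta\|_{S_1}^2\le2|\theta^\top X_1^\top\epsilon_1|/N$. As $\theta$ is $2s$-sparse, Lemma 4 gives w.h.p.
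$$(1-o(1))\|\theta\|_\Sigma^2\le O\big(\sigma\sqrt{s\ell/n}\big)\|\theta\|_\Sigma .$$
Lemma 4 also gives $\delta_1:=d_Q(S_1,\Sigma)=O(\delta)$ w.h.p. The matrix obtained from $S_1$ with the true partition lies between $e^{-\delta_1}\Sigma$ and $e^{\delta_1}\Sigma$, so its distance from $S_1$ is at most $2\delta_1$. Hence $d_Q(\Sigma,\widehat\Sigma)\le3\delta_1$, and the proposal is accurate w.h.p.

Next apply Lemma 5 to $\beta^\circ$, using $\sqrt{n/(n-3N)}\le1+\nu/10$. With $u=(1+\nu/2)\sigma\tau_0$, only $o_P(s)$ null variables have $|\beta_j^\circ|/\omega_j>u$, and only $o_P(s)$ active variables have $|\beta_j^\circ|/\omega_j\le u$.

If $\mathcal C$ contains every active variable above $u$, then $|\mathcal A\setminus\mathcal C|$ is at most the second count. Otherwise all members of $\mathcal C$ are above $u$, and $|\mathcal A\setminus\mathcal C|=|\mathcal C\setminus\mathcal A|$ is at most the first count. Thus $|\mathcal A\setminus\mathcal C|=o_P(s)$. Theorem 3 applies with $\mathcal S=\mathcal A\cap\mathcal C$ and gives $|\mathcal A\setminus\widehat{\mathcal A}|=o_P(s)$.

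(b) By passing to subsequences, we may treat the two bounds separately.

*Case $\tau\le c\tau_1$.* Let $P_1$ be the Gaussian model with $\Sigma=I$, $\sigma=1$, and $\beta=\tau(e_1+\dots+e_s)$. It lies in $\mathcal M(\tau)$. Lemma 6 with $m=s$ gives a mixture $P_0$ of models in which the selector is valid and the variables $1,\dots,s$ are null, with $\mathrm{TV}(P_0,P_1)\to0$. Put
$$F=\frac{|\widehat{\mathcal A}\cap\{1,\dots,s\}|}{|\widehat{\mathcal A}|\vee1}.$$
Then $\mathbb E_0F\le\alpha$. Under $P_1$,
$$\mathrm{TPR}\le P_1(\widehat{\mathcal A}\ne\varnothing)=\mathbb E_1[\mathrm{FDP}]+\mathbb E_1F\le2\alpha+o(1).$$

*Case $\tau\le(1-\nu)\tau_0$.* Take Gaussian data with $\Sigma=I$ and $\sigma=1$. Fix disjoint index sets $I_1,\dots,I_s$ of size $\lfloor p/s\rfloor$. Draw $J_i$ uniformly from $I_i$, independently, and let $\beta=\tau\sum_ie_{J_i}$. Let $P$ be the joint law of the indices and the data. Let $P^{(i)}$ be the joint law when the term $\tau x_{J_i}$ is omitted from $y$. Under $P^{(i)}$, the index $J_i$ is independent of the data.

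Under $P$,
$$\log\frac{dP}{dP^{(i)}}=(1+o_P(1))\frac{n\tau^2}{2}+O_P(\sqrt n\,\tau),$$
which is at most $(1-\nu)\log(p/s)$ w.h.p. For fixed $M>1$, a change of measure gives, uniformly in $i$,
$$P\big(J_i\in\widehat{\mathcal A},\ |\widehat{\mathcal A}\cap I_i|\le M^2\big)\le\frac{(p/s)^{1-\nu}M^2}{\lfloor p/s\rfloor}+o(1)=o(1).$$
If $|\widehat{\mathcal A}|\le Ms$, at most $s/M$ of the sets $I_i$ contain more than $M^2$ selected variables. If $|\widehat{\mathcal A}|>Ms$, then $\mathrm{FDP}>1-1/M$, which has probability at most $\alpha M/(M-1)$. The average TPR is therefore at most $\alpha M/(M-1)+1/M+o(1)$. Let $M\to\infty$. ∎

**Remark 2** (The price of unknown groups). For $\alpha<1/2$, the minimax effect size for full power has order $\tau_0+\tau_1$. Moreover,
$$\tau_1/\tau_0\asymp\min\big\{Q\sqrt{\ell/n},\ \sqrt{Q/s}\big\}.$$
So the threshold is $(1+o(1))\tau_0$ if $Q\ll\max\{s,\sqrt{n/\ell}\}$, and knowing the predictor law would not lower it. It is of larger order than $\tau_0$ if $Q\gg\max\{s,\sqrt{n/\ell}\}$.

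**Remark 3** (Familywise error). Lemma 6 with $m=1$, applied to each active variable, shows that a selector with familywise error at most $\alpha$ on $\mathcal P_Q$ has $\mathrm{TPR}\le\alpha+o(1)$ under $P_1$ when $\tau\le cQ\ell/n$. For $s=Q=\lfloor n^{3/4}\rfloor$ and $p=n^4$, familywise control thus needs effects of order at least $n^{-1/4}\log n$. FDR control needs only order $\sqrt{\log n/n}$.

**Remark 4** (The dependence must be restricted). Take $Q=n$, $m=s$, and $sn\le p^\gamma$ in Lemma 6. The first case of the proof of (b) then applies with $\tau=c/\sqrt s$. Hence a selector that is valid for all Gaussian designs and all $\beta$ has $\mathrm{TPR}\le2\alpha+o(1)$ at $\Sigma=I$ and the constant signal-to-noise ratio $c^2$.

For moderate group sizes, the dendrogram suffices.

**Corollary 1** (Fast version). *Assume (9), $Q^4\ell=o(n)$, and that the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. In Algorithm 1, use the dendrogram estimate, the certificates (8), and any $b$ from the first part that satisfies its bound in (10) w.h.p. Then $\mathrm{TPR}\to1$ on these models in $\mathcal M((1+\nu)\tau_0)$. Apart from computing $b$, the cost is $O(np^2)$.*

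The condition on $b$ is the usual Lasso rate [20].

*Proof.* Let $\rho=\sqrt{\ell/n}$. By Lemma 4, w.h.p. the entries of $S_1-\Sigma$, $S-\Sigma$, and $(t-\Sigma\theta)/\sigma$ are $O(\rho)$. The largest absolute sample correlation between different true groups is then $O(\rho)$, and cutting at that level gives clusters of size at most $Q$. The chosen level is no larger, so every deleted entry of $S_1$ is $O(\rho)$.

Hence $\|\widehat\Sigma-\Sigma\|_{\max}=O(\rho)$ and $d_Q(\Sigma,\widehat\Sigma)=O(Q\rho)=o(1)$. In particular, Lemma 5 applies and $1/\hat\lambda=O(1)$. From (8), $\mu-1=O(Q\rho)$ and $\hat\zeta=O(\sigma\rho(\sqrt Q+\sqrt s))$. For $k\asymp s$, since $Q^2\rho\to0$,
$$\Delta_2(k)=O\big(\sigma Q\rho\min\{\rho\sqrt Q+\rho\sqrt s,\ s^{-1/2}\}\big)=O\big(\sigma\rho\,(Q^{3/2}\rho+Q\sqrt\rho)\big)=o(\sigma\tau_0).$$
The remaining steps of Theorems 3 and 4(a) apply unchanged. The cost is dominated by forming $S_1$ and $S$. ∎

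## V. Conclusion

The FDR guarantee stated for T-Rex+DA fails for a single well-conditioned group of three variables. Certification on held-out samples gives a finite-sample guarantee for arbitrary distributions, unknown groups, and any calibration. With the proposal of Algorithm 1, it attains the minimax effect size.

The guarantee requires a linear model, independent groups, and a bound on their size, so it does not cover a factor or random scale shared by all groups. The constants are conservative: nothing is selected unless $N>18/\alpha$. The power results are asymptotic, and no numerical study is reported. Polynomial-time optimality is shown only under the conditions of Corollary 1.

## Appendix A: Proofs and Technical Lemmas

### A. Proof of Theorem 1

Consider one experiment. LARS uses the centered response vector $Y$ and centered columns $X_j$ of unit norm. Put $z=2\sqrt\ell=\sqrt{2\log L}$. Up to errors $o_P(z)$,
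$$X_1^\top Y=X_2^\top Y=z,\qquad X_3^\top Y=1.2z .$$
Also, $X_1^\top X_3$ and $X_2^\top X_3$ tend to $0.6$, and $\|Y\|_2^2/n$ tends to $1$, in probability.

Before normalization, all other columns are independent standard Gaussian vectors, independent of $(X_1,X_2,X_3,Y)$. Their centered norms are $(1+o_P(1))\sqrt n$ uniformly. By the asymptotics of Gaussian maxima, their largest absolute inner product with $Y$ is $(1+o_P(1))z$ among the dummies and $(1+o_P(1))z/\sqrt2$ among the variables $j\ge4$. Their inner products with $X_3$ are uniformly $o_P(1)$.

Thus variable 3 enters first w.h.p. Until the next entry, the residual is $Y-(X_3^\top Y-\lambda)X_3$, where $\lambda$ decreases. A column enters when its absolute inner product with the residual reaches $\lambda$. For $\lambda\ge0.9z$, up to uniform errors $o_P(z)$, this inner product is:

- $0.28z+0.6\lambda\le\lambda-0.08z$ for variables 1 and 2;
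- at most $z/\sqrt2$ for the variables $j\ge4$;
- $z$ for the best dummy.

So w.h.p. a dummy enters second, and the experiment returns $\{3\}$.

Let $f$ be the fraction of experiments that return another set. For $K=\infty$, this is the conditional probability of that event given the data. Then $\mathbb Ef$ does not depend on $K$ and tends to zero. We have $\Phi(3)\ge1-f$ and $\Phi(j)\le f$ for $j\ne3$, so
$$\Phi^{\rm DA}(3)\ge\frac{1-f}{1+2f}\ge1-3f .$$
If $f<1/6$, then $\widehat{\mathcal A}(0.5)=\{3\}$, and (2) gives $\widehat{\mathrm{FDP}}(0.5)\le3f+1/p$. Hence w.h.p. $v=0.5$ and $\mathrm{FDP}=1$. ∎

### B. Technical Lemmas

**Lemma 1.** *In the notation of the proof of Theorem 2, all $\mathcal F$-measurable $a,c\in\mathbb R^{p+1}$ satisfy*
$$\mathbb E\big[(a^\top(\bar S-\bar\Gamma)c)^2\,\big|\,\mathcal F\big]\le\frac2N\|a\|_{\bar\Gamma}^2\|c\|_{\bar\Gamma}^2 .$$

*Proof.* The column blocks $\bar Z_G$ are independent of each other and of the proposal. Each has i.i.d. rows, which are centrally symmetric because they are differences. Let $O_G$ be independent, uniformly random signed permutation matrices of size $N$. Replacing each $\bar Z_G$ by $O_G\bar Z_G$ preserves the joint law and leaves $\bar\Gamma$ unchanged. It therefore suffices to prove the bound with the data fixed and only the $O_G$ random.

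Put $u_G=\bar Z_Ga_G$, $w_G=\bar Z_Gc_G$, and $Y_{GH}=\langle O_Gu_G,O_Hw_H\rangle$. After the replacement,
$$Na^\top(\bar S-\bar\Gamma)c=\sum_{G\ne H}Y_{GH}.$$
Since $-O_G$ has the same law as $O_G$, terms belonging to different unordered pairs are orthogonal. Since $\mathbb E[O_Guu^\top O_G^\top]=\|u\|_2^2I/N$, we have $\mathbb EY_{GH}^2=\|u_G\|_2^2\|w_H\|_2^2/N$. Using $(Y_{GH}+Y_{HG})^2\le2Y_{GH}^2+2Y_{HG}^2$,
$$\mathbb E\Big(\sum_{G\ne H}Y_{GH}\Big)^2\le\frac2N\sum_G\|u_G\|_2^2\sum_H\|w_H\|_2^2=2N\|a\|_{\bar\Gamma}^2\|c\|_{\bar\Gamma}^2 .$$
Divide by $N^2$. ∎

**Lemma 2.** *Let $A\succeq0$ and $B\succ0$ be $Q$-block, possibly for different partitions. If $d=d_Q(A,B)<\infty$, then $e^{-3d}B\preceq A\preceq e^{3d}B$.*

*Proof.* Let $G$ and $H$ range over the blocks of $A$ and $B$, respectively. Write $c_G$ for $c$ with its entries outside $G$ set to zero. All such restricted vectors are $Q$-sparse, so
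$$\begin{aligned}\|c\|_A^2=\sum_G\|c_G\|_A^2&\le e^d\sum_G\|c_G\|_B^2=e^d\sum_{G,H}\|c_{G\cap H}\|_B^2\\&\le e^{2d}\sum_{G,H}\|c_{G\cap H}\|_A^2=e^{2d}\sum_H\|c_H\|_A^2\le e^{3d}\|c\|_B^2 .\end{aligned}$$
Exchanging $A$ and $B$ gives the other inequality. ∎

**Lemma 3.** *Let $A,B\succ0$ be $Q$-block with $\mu^{-1}B\preceq A\preceq\mu B$. Put $h=(B^{-1}A-I)\theta$ and $\omega_j^2=(B^{-1})_{jj}$. Then*
$$\max_j\frac{|h_j|}{\omega_j}\le(\mu-1)\zeta_B(A\theta),\qquad\sum_j\frac{h_j^2}{\omega_j^2}\le\Lambda(B)(\mu-1)^2\|\theta\|_A^2 .$$

*Proof.* For $w\in\mathbb R^p$, put $c=(B^{-1}-A^{-1})w$, so that $w^\top h=c^\top A\theta$. The matrix $M=B^{-1/2}AB^{-1/2}$ has eigenvalues in $[1/\mu,\mu]$, and
$$\|c\|_B=\|(I-M^{-1})B^{-1/2}w\|_2,\qquad\|c\|_A=\|(M^{1/2}-M^{-1/2})B^{-1/2}w\|_2 .$$
Both are at most $(\mu-1)\|w\|_{B^{-1}}$.

For $w=e_j$, the vector $c$ is $2Q$-sparse, because both inverses are $Q$-block. This proves the first claim. For the second, let $w_j=u_j/\omega_j$ with $\|u\|_2=1$. Then $\|w\|_{B^{-1}}^2\le\Lambda(B)$ and $|w^\top h|\le\|c\|_A\|\theta\|_A$. Maximize over $u$. ∎

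**Lemma 4.** *Let $\widehat V$ be the second-moment matrix of $N$ i.i.d. centered vectors in $\mathbb R^{p+1}$ with covariance $V\succ0$. Suppose that their unit-variance linear forms have sub-Gaussian norm at most $2\kappa$. If $k\ell=o(N)$, then w.h.p.*
$$|a^\top(\widehat V-V)c|\le O\big(\sqrt{k\ell/N}\big)\|a\|_V\|c\|_V$$
*for all $a,c$ whose supports have a union of size at most $k$.*

*Proof.* We use [21, Thm. 4.6.1]. It states that an $N\times k$ matrix with independent, centered, isotropic rows of sub-Gaussian norm at most $2\kappa$ has all singular values within $C\kappa^2(\sqrt k+u)$ of $\sqrt N$, with probability at least $1-2e^{-u^2}$. Here $C$ is an absolute constant. Apply this to each whitened set of $k$ coordinates with $u^2=2k\log(p+1)$, and take a union bound over at most $(p+1)^k$ sets. ∎

For a model in $\mathcal M(0)$, the lemma applies to $(x,\epsilon)$, to $(x,x^\top\theta+\epsilon)$ for fixed $\theta$, and to their scaled paired differences.

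**Lemma 5.** *Assume (9) and a model in $\mathcal M(0)$. Fix $b$ and a $Q$-block $\widehat\Sigma\succ0$ with $\|\beta-b\|_\Sigma=O(\sigma\sqrt{s\ell/n})$ and $d_Q(\Sigma,\widehat\Sigma)=o(1)$. Compute $\tilde\beta$ as in (3) from $N\asymp n$ independent samples or scaled paired differences. Then $\omega_j^2=(1+o(1))(\Sigma^{-1})_{jj}$ uniformly in $j$, and $\Lambda(\widehat\Sigma)=O(1)$. For each fixed $\nu\in(0,1)$,*
$$\#\Big\{j:\frac{|\tilde\beta_j-\beta_j|}{\sigma\omega_j}>(1+\nu)\sqrt{\frac{2\log(p/s)}N}\Big\}=o_P(s),$$
$$\#\Big\{j\in\mathcal A:\frac{|\tilde\beta_j-\beta_j|}{\sigma\omega_j}>\nu\tau_0\Big\}=o_P(s).$$

*Proof.* Lemma 2 gives $(1-o(1))\Sigma\preceq\widehat\Sigma\preceq(1+o(1))\Sigma$. This implies the claims on $\omega_j$ and $\Lambda$.

Let $\theta=\beta-b$, and write $\tilde\beta-\beta=h+\xi$ with $h=(\widehat\Sigma^{-1}\Sigma-I)\theta$. By Lemma 3, $\sum_jh_j^2/(\sigma\omega_j)^2=o(s\tau_0^2)$. So only $o(s)$ of the ratios $|h_j|/(\sigma\omega_j)$ exceed any fixed positive multiple of $\tau_0$.

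The ratio $\xi_j/(\sigma\omega_j)$ is the average of $N$ i.i.d. copies of $D=UV-\mathbb E[UV]$, where
$$U=e_j^\top\widehat\Sigma^{-1}x/\omega_j,\qquad V=(\epsilon+x^\top\theta)/\sigma .$$
We have $\mathbb EU^2=1+o(1)$, and $U$ is independent of $\epsilon$. Hence
$$\|UV\|_{L^2}\le\|U\|_{L^2}+\|U\|_{L^4}\|x^\top\theta\|_{L^4}/\sigma=1+o(1).$$
As a centered product of sub-Gaussian variables, $D$ has bounded sub-exponential norm. Taylor expansion gives $\log\mathbb Ee^{\pm uD}\le(1+o(1))u^2/2$ for $u=o(1)$. By Chernoff's bound,
$$\mathbb P\big(|\xi_j|>u\sigma\omega_j\big)\le2\exp\big(-(1-o(1))Nu^2/2\big).$$

For $u=(1+\nu/2)\sqrt{2\log(p/s)/N}$, the expected number of exceedances among all $p$ variables is eventually at most $2p(s/p)^{1+\nu/2}=o(s)$. For $u=\nu\tau_0/2$, the expected number among the $s$ active variables is $o(s)$. Markov's inequality finishes the proof. ∎

**Lemma 6.** *Let $Q\ge2$, $sQ\le p^\gamma$ with fixed $\gamma\in(0,1/2)$, and $1\le m\le s$. Put $c=(1-2\gamma)/16$ and $d=\min\{Q\ell/n,1\}$, and suppose that*
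$$0<\tau\le c\sqrt{d\min\{d,1/m\}}.$$
*Let $P_1$ be the law of $n$ samples from the Gaussian model with $\Sigma=I$, $\sigma=1$, and $\beta=\tau(e_1+\dots+e_s)$. There is a mixture $P_0$ of Gaussian models in $\mathcal P_Q$, each with $\beta_1=\dots=\beta_m=0$ and covariance eigenvalues in $[1/2,3/2]$, such that $\mathrm{TV}(P_0,P_1)\to0$ as $p\to\infty$.*

*Proof.* *Construction.* Let $q=Q-1$. Choose $mq$ disjoint subsets of $\{s+1,\dots,p\}$, each of size $M=\lfloor(p-s)/(mq)\rfloor$. For large $p$, $M\ge p^{1-\gamma}/2$. Independently draw one uniform index $J_{jk}$ from each subset, for $j\le m$ and $k\le q$. Put $v_j=q^{-1/2}\sum_ke_{J_{jk}}$, regarded as a vector indexed by $\{s+1,\dots,p\}$.

Set $a=\sqrt{cd}\le1/4$ and $\lambda=\tau/a$. Then $\lambda\le a$ and $m\lambda^2\le c$. Define
$$w_j=ae_j+\lambda(1-a^2)e_{m+1}\in\mathbb R^{m+1},\qquad B=\sum_{j\le m}w_jv_j^\top .$$
These satisfy $\|w_j\|_2^2\le2a^2$ and $\|\sum_jw_jw_j^\top\|\le a^2+m\lambda^2\le1/8$.

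Let $U=(x_1,\dots,x_m,\epsilon)$ and $V=(x_{s+1},\dots,x_p)$ be jointly Gaussian and centered, with identity covariances and cross-covariance $B$. Let $x_{m+1},\dots,x_s$ be independent standard normal variables, independent of $(U,V)$. Keep $y=\tau\sum_{j\le s}x_j+\epsilon$. Replacing $B$ by zero gives $P_1$. Let $P_0$ be the mixture of the $n$-sample laws over the random indices.

*Each component has the required form.* Write
$$y=\lambda\sum_{j\le m}v_j^\top V+\tau\sum_{m<j\le s}x_j+\epsilon^*,\qquad\epsilon^*=\epsilon+\sum_{j\le m}(\tau x_j-\lambda v_j^\top V).$$
For $j\le m$, $\operatorname{Cov}(\epsilon^*,x_j)=\tau-\lambda a=0$. Also,
$$\operatorname{Cov}(\epsilon^*,V)=\big(\lambda(1-a^2)+\tau a-\lambda\big)\sum_jv_j=0 .$$
So $\epsilon^*$ is independent of $x$, and the variables $1,\dots,m$ are null. The groups are the sets $\{j\}\cup\operatorname{supp}v_j$, of size $Q$, and singletons. The covariance eigenvalues of $x$ lie in $[1-a,1+a]$.

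*Distance.* Let $f_i$ be the density of $\mathcal N(0,I+D_i)$ with $\|D_i\|<1$, for $i=1,2$, and let $f_0$ be that of $\mathcal N(0,I)$. Gaussian integration gives $\int f_1f_2/f_0=\det(I-D_1D_2)^{-1/2}$. Apply this with off-diagonal blocks $B$ and $B'$, where $B'$ is an independent copy of $B$. The data are a fixed function of $(x,\epsilon)$, so
$$1+\chi^2(P_0\|P_1)\le\mathbb E\det(I-BB'^\top)^{-n}.$$

The matrix $BB'^\top=\sum_j\langle v_j,v_j'\rangle w_jw_j^\top$ is positive semidefinite with norm at most $1/8$. Its trace is at most $2a^2H/q$, where $H\sim\mathrm{Bin}(mq,1/M)$ counts the common indices. Using $-\log(1-u)\le2u$ on $[0,1/2]$ and $na^2\le2cq\ell$, we get
$$\det(I-BB'^\top)^{-n}\le e^{8c\ell H}=p^{(1/2-\gamma)H}.$$
Therefore
$$1+\chi^2(P_0\|P_1)\le\exp\big(mq\,p^{1/2-\gamma}/M\big)\le\exp\big(2p^{\gamma-1/2}\big)\to1,$$
and the total variation distance tends to zero. ∎

## References

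Theorem and section numbers for [1] and [2] refer to the arXiv versions.

[1] J. Machkour, M. Muma, and D. P. Palomar, "High-dimensional false discovery rate control for dependent variables," arXiv:2401.15796; *Signal Process.*, vol. 234, 109990, 2025.

[2] J. Machkour, M. Muma, and D. P. Palomar, "The terminating-random experiments selector: Fast high-dimensional variable selection with false discovery rate control," arXiv:2110.06048; *Signal Process.*, vol. 231, 109894, 2025.

[3] Y. Benjamini and Y. Hochberg, "Controlling the false discovery rate: A practical and powerful approach to multiple testing," *J. R. Stat. Soc. B*, vol. 57, 1995.

[4] E. Candès, Y. Fan, L. Janson, and J. Lv, "Panning for gold: 'Model-X' knockoffs for high dimensional controlled variable selection," *J. R. Stat. Soc. B*, vol. 80, 2018.

[5] R. F. Barber, E. Candès, and R. Samworth, "Robust inference with knockoffs," *Ann. Statist.*, vol. 48, 2020.

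[6] D. Huang and L. Janson, "Relaxing the assumptions of knockoffs by conditioning," *Ann. Statist.*, vol. 48, 2020.

[7] L. Wasserman and K. Roeder, "High-dimensional variable selection," *Ann. Statist.*, vol. 37, 2009.

[8] R. F. Barber and E. Candès, "A knockoff filter for high-dimensional selective inference," *Ann. Statist.*, vol. 47, 2019.

[9] A. Javanmard and H. Javadi, "False discovery rate control via debiased Lasso," *Electron. J. Stat.*, vol. 13, 2019.

[10] J. Bradic, J. Fan, and Y. Zhu, "Testability of high-dimensional linear models with nonsparse structures," *Ann. Statist.*, vol. 50, 2022.

[11] T. T. Cai and Z. Guo, "Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity," *Ann. Statist.*, vol. 45, 2017.

[12] T. Koka, J. Machkour, D. P. Palomar, and M. Muma, "Virtual dummies: Enabling scalable FDR-controlled variable selection via sequential sampling of null features," arXiv:2604.07464, 2026.

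[13] T. Koka and M. Muma, "Scalable variable selection under predictor dependence with adaptive virtual dummies," arXiv:2609.31257, 2026.

[14] C.-H. Zhang and S. S. Zhang, "Confidence intervals for low dimensional parameters in high dimensional linear models," *J. R. Stat. Soc. B*, vol. 76, 2014.

[15] R. Wang and A. Ramdas, "False discovery rate control with e-values," *J. R. Stat. Soc. B*, vol. 84, 2022.

[16] K. Abraham, I. Castillo, and E. Roquain, "Sharp multiple testing boundary for sparse sequences," *Ann. Statist.*, vol. 52, 2024.

[17] B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani, "Least angle regression," *Ann. Statist.*, vol. 32, 2004.

[18] P. Zhao and B. Yu, "On model selection consistency of Lasso," *J. Mach. Learn. Res.*, vol. 7, 2006.

[19] E. Devijver and M. Gallopin, "Block-diagonal covariance selection for high-dimensional Gaussian graphical models," *J. Amer. Statist. Assoc.*, vol. 113, 2018.

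[20] P. Bickel, Y. Ritov, and A. Tsybakov, "Simultaneous analysis of Lasso and Dantzig selector," *Ann. Statist.*, vol. 37, 2009.

[21] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.
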